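# How Much Can the Plug-in Allocation Rule Be Improved? A Sharp Bound for Mean and Quantile Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharya (2006) allocates a scarce resource by maximizing an estimated mean or quantile over a polytope, and leaves open whether this plug-in rule is a good decision. This paper finds the largest possible gain from replacing it. The criterion is local asymptotic worst-case regret, with finitely many cells, a fixed sampling design, bounded outcomes and, for quantiles, positive continuous densities. The regret of the plug-in rule is always at most $\varphi^{5/2}\approx 3.33$ times the minimax regret, where $\varphi$ is the golden ratio. No rule can therefore save more than a factor $\varphi^5\approx 11.09$ in sample size. The main result is that this constant cannot be lowered, even for assigning students to double rooms so as to maximize the median, using a randomly paired pilot. The same holds for every other fixed quantile, and for the mean with triple rooms. The examples use a growing number of student types. They rest on a tree of room types that forces every prior to look Gaussian, and on the density factor by which a quantile differs from a mean.

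## 1 Introduction

A planner with experimental data and a resource constraint can estimate the outcome of each feasible allocation and choose the one that looks best. Bhattacharya (2006) develops inference for this rule. His Section 3.1 raises the question of its decision theoretic optimality and sets it aside. The question matters when several allocations are nearly tied, because the rule then favors parts of the feasible set where sampling error has the most room to act. This paper determines how much that tendency can cost.

### 1.1 The allocation problem

There are $m$ cells, with outcome distributions $F_1,\dots,F_m$. An allocation is a probability vector $p$ in a known polytope $\mathcal P$, and it produces the distribution $F_p=\sum_jp_jF_j$. The planner wants to maximize $\nu(F_p)$, where $\nu$ is the mean or the $\tau$-quantile for a fixed $\tau\in(0,1)$.

The *plug-in rule* replaces each $F_j$ by its empirical counterpart and selects a maximizing vertex of $\mathcal P$. Bhattacharya shows that a maximizing vertex exists for both objectives. The *regret* of a rule is the expected shortfall of its allocation from the true maximum.

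Write $R_{\rm plug}$ for the worst-case regret of the plug-in rule near a given baseline, and $R_*$ for the smallest worst-case regret of any rule. Both are scaled by $\sqrt n$ and are defined precisely in Section 3. The ratio $(R_{\rm plug}/R_*)^2$ is the factor in sample size that the best rule saves. Put $\varphi=(1+\sqrt5)/2$. Under the regularity conditions of Section 3, every allocation problem satisfies

$$R_{\rm plug}\le\varphi^{5/2}R_*. \tag{1}$$

### 1.2 Example: room assignment

Suppose students are of finitely many types, with known shares $\pi_a$. With double rooms, a cell is an unordered pair of types, and $\mathcal P$ is defined by

$$p\ge0,\qquad 2p_{aa}+\sum_{b\ne a}p_{ab}=2\pi_a\quad\text{for all }a.$$

Triple rooms are treated in the same way. In a *random pilot*, the occupants of each room are drawn independently from $\pi$, and one outcome is recorded per room.

These problems are highly structured, so one might expect a constant smaller than that in (1). I show that the supremum of $R_{\rm plug}/R_*$, over numbers of types, shares and baselines, is exactly $\varphi^{5/2}$ in each of two classes:

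- double rooms, a random pilot and any fixed quantile (Proposition 4);
- triple rooms, a random pilot and the mean (Proposition 5).

### 1.3 Discussion

Three qualifications apply. First, the competing rules use the same sampling design. As usual in local minimax theory, they may be tailored to the baseline, though not to the unknown departure from it. Second, the examples have very many types, and the better rule comes from a minimax theorem. They identify the best possible guarantee and do not describe a typical application. Third, for the mean with double rooms I prove (1) but do not know whether it is sharp.

### 1.4 Plan of the paper

Section 2 reviews earlier work. Section 3 reduces the problem to a Gaussian one, and Section 4 proves (1). Section 5 constructs Gaussian problems in which (1) is nearly an equality. Section 6 realizes them as room assignments, and Section 7 concludes. The two longer proofs are in the appendix.

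## 2 Related Literature and Contributions

The regret criterion follows Manski (2004). For a choice between two treatments, the plug-in rule is minimax or nearly so in finite samples (Stoye, 2009), and it is locally asymptotically minimax (Hirano and Porter, 2009). Section 3 adapts the framework of the latter paper. Kitagawa and Tetenov (2018) obtain rate optimality for richer policy classes. Sunada and Izumi (2025) show that the plug-in rule is asymptotically optimal in average risk under capacity constraints when utility is smooth. Hazard and Kitagawa (2025) bound the regret of a regularized matching rule.

The closest results concern a Gaussian linear objective on a general feasible set. Maiti, Xu and Jamieson (2026) use a Gaussian prior to bound the minimax regret below by about $0.207$ times the Gaussian width of the set. Since the width bounds the plug-in regret, this gives a ratio of at most about $4.83$. Yang and Yuan (2026, Proposition 2.1) also show that the minimax regret has the order of the width, and that the plug-in rule attains this order. Optimality up to some constant is thus known. Section 4 uses the same Gaussian prior idea, evaluates it exactly and centers it at an arbitrary point.

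The main contribution is the converse. I know of no earlier determination of the best constant, even for unrestricted polytopes. Reaching it with room assignments requires an upper bound on the Bayes regret of *every* prior, matching the Gaussian prior to first order. The proof adapts the martingale argument behind the pinning, or correlation rounding, lemma (Montanari, 2008; Raghavendra and Tan, 2012) to paths in a tree. It also uses a standard way of splitting a Gaussian observation (see Leiner et al., 2025). The triple-room example borrows a ring gadget from three-dimensional matching (Garey and Johnson, 1979), in the spirit of De Loera and Onn (2006).

## 3 Set-up

### 3.1 Assumptions and criterion

The pilot consists of $n$ independent observations. Each falls in cell $j$ with known probability $\delta_j>0$ and has an outcome in $[0,1]$ drawn from that cell's distribution. Fix a baseline $F=(F_j)$ and assume one of the following.

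**(M)** The objective is the mean, and each $F_j$ has positive variance.

**(Q)** The objective is the $\tau$-quantile, and each $F_j$ has a continuous, strictly positive density $f_j$ on $[0,1]$.

Let $\mathcal N_n(r)$ consist of all $G=(G_j)$ with $|dG_j/dF_j-1|\le r/\sqrt n$ for every $j$. A rule $d_n$ maps the data into $\mathcal P$, and its regret is

$$\operatorname{Reg}(d_n,G)=\max_{p\in\mathcal P}\nu(G_p)-E_G\,\nu(G_{d_n}).$$

With $\hat p_n$ denoting the plug-in rule, define

$$R_{\rm plug}=\lim_{r\to\infty}\limsup_{n\to\infty}\sqrt n\sup_{G\in\mathcal N_n(r)}\operatorname{Reg}(\hat p_n,G),$$

$$R_*=\lim_{r\to\infty}\liminf_{n\to\infty}\sqrt n\,\inf_{d_n}\sup_{G\in\mathcal N_n(r)}\operatorname{Reg}(d_n,G).$$

Ties among vertices, and samples with empty cells, may be handled arbitrarily.

### 3.2 The limit problem

Let $v=\max_p\nu(F_p)$, and let $\mathcal P_0$ be the set of maximizers. It is a face of $\mathcal P$. Under (Q), this holds because $F_p(v)\ge\tau$ on $\mathcal P$, with equality exactly on $\mathcal P_0$. Define

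$$\psi_j(w)=w-\int t\,dF_j(t),\qquad T(p)=p\qquad\text{under (M)},$$

$$\psi_j(w)=F_j(v)-1(w\le v),\qquad T(p)=\frac{p}{\sum_jp_jf_j(v)}\qquad\text{under (Q)}.$$

The denominator is the one in Bhattacharya's expansion of the estimated quantile. The map $T$ is a bijection from $\mathcal P_0$ onto a polytope $K$, and it matches vertices with vertices. Put $\sigma_j^2=\int\psi_j^2\,dF_j$ and $\Sigma=\operatorname{diag}(\sigma_j^2/\delta_j)$.

In the *limit problem*, the planner observes $X\sim N(h,\Sigma)$, with $h\in\mathbb R^m$ unknown. She chooses $x\in K$ and receives the payoff $x'h$. Write

$$V(h)=\max_{x\in K}x'h,\qquad R(d,h)=V(h)-E_h\,d(X)'h.$$

Let $d_{\rm plug}(X)$ maximize $x'X$ over $K$. The maximizer is almost surely unique.

**Proposition 1** *Under (M) or (Q),*

$$R_{\rm plug}=\sup_hR(d_{\rm plug},h),\qquad R_*=\inf_d\sup_hR(d,h).$$

*Neither quantity changes if $\liminf$ and $\limsup$ are exchanged in its definition.*

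**Proof.** See the appendix. ∎

### 3.3 Two standard tools

**Lemma 1** *Suppose the observation has a Lebesgue density for each parameter value, the action set is a polytope, and the loss is affine in the action. Then the minimax risk is attained, and it equals the supremum of the Bayes risks over finitely supported priors.*

**Proof.** The rules form a convex, weak\* compact subset of $L^\infty$. The risk at each parameter value is affine and weak\* continuous on this set. The minimax theorem (Sion, 1958) therefore applies. ∎

The second tool is splitting. If $X\sim N(h,\Sigma)$ and the planner draws an independent $\xi\sim N(0,\Sigma)$, then for $s>0$

$$X+s\xi\sim N\big(h,(1+s^2)\Sigma\big)\quad\text{and}\quad X-\xi/s\sim N\big(h,(1+s^{-2})\Sigma\big) \tag{2}$$

are independent. Since the loss is affine, averaging the resulting action over $\xi$ removes the randomization without changing the risk.

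## 4 A Lower Bound for All Rules

The elementary fact behind the constant is

$$\max_{s\ge0}\Big(s-\frac{s^2}{\sqrt{1+s^2}}\Big)=\varphi^{-5/2},\qquad\text{attained at }s=\varphi^{-1/2}. \tag{3}$$

To see it, put $q=s/\sqrt{1+s^2}$. The maximand becomes $q\sqrt{(1-q)/(1+q)}$, whose only critical point in $(0,1)$ solves $q^2+q=1$.

The next proposition holds around every configuration $h_0$ of near-ties. Its right side is the regret at $h_0$ of the plug-in rule with $\varphi^5$ times as much data.

**Proposition 2** *Fix $h_0$. Let $\xi\sim N(0,\Sigma)$, and let $\hat x$ maximize $x'(h_0+\varphi^{-5/2}\xi)$ over $K$. If $h\sim N(h_0,\Sigma/\varphi)$, then every rule $d$ in the limit problem satisfies*

$$E\,R(d,h)\ \ge\ V(h_0)-E\,\hat x'h_0 .$$

**Proof.** Put $t_0=\varphi^{-5/2}$, $t_1=\varphi^{-3/2}$ and $t_2=\varphi^{-1/2}$, so that $t_2-t_1=t_0$. The function $b(t)=EV(h_0+t\xi)$ is convex. It satisfies

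$$b(t)\ge E\hat x'h_0+t\,E\hat x'\xi,$$

with equality at $t_0$. Its slopes to the right of $t_0$ are therefore at least $E\hat x'\xi$.

Under the prior, $h$ is distributed as $h_0+t_2\xi$. The posterior mean is distributed as $h_0+t_1\xi$, because $t_2^2/\sqrt{1+t_2^2}=t_1$. Hence

$$E\,R(d,h)\ge b(t_2)-b(t_1)\ge t_0\,E\hat x'\xi=b(t_0)-E\hat x'h_0 .$$

Finally, $b(t_0)\ge V(h_0)$ by Jensen's inequality. ∎

**Corollary 1** *Under (M) or (Q), $R_{\rm plug}\le\varphi^{5/2}R_*$.*

**Proof.** By homogeneity, the right side in Proposition 2 equals $t_0R(d_{\rm plug},h_0/t_0)$. Take the supremum over $h_0$ and apply Proposition 1. ∎

## 5 Approaching the Bound

Near equality needs two things. A Gaussian prior must be nearly least favorable, and the plug-in rule must lose nearly all that it appears to gain from fitting noise. A tree supplies the first property and a single switch supplies the second.

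Throughout, $k\ge2$ is even, $B=k^3$, $N=B^k$, and $\gamma=EZ^+=(2\pi)^{-1/2}$ for a standard normal $Z$.

### 5.1 A tree of binary decisions

Take a tree with root $o$ and levels $1,\dots,k$, in which each non-leaf node has $B$ children. It has $N$ leaves. Each node $a\ne o$ has an unknown parameter $\theta_a\in\mathbb R$, and the planner sees independent observations $Y_a\sim N(\theta_a,1)$.

For a leaf $u$, let $u_1,\dots,u_k=u$ be the path to it, and put

$$S_u=c_u+\frac1{\sqrt k}\sum_{l=1}^k\theta_{u_l}. \tag{4}$$

The offsets $c_u$ are known. The planner chooses $y\in[0,1]^N$ and incurs the loss

$$\frac1N\sum_u\big(S_u^+-y_uS_u\big). \tag{5}$$

Let $\rho_k$ be the supremum over $c\in\mathbb R^N$ of the minimax risk.

**Proposition 3** $\ \limsup_{k\to\infty}\rho_k\le\gamma\varphi^{-5/2}$.

**Proof.** See the appendix. ∎

Each $S_u$ is estimated with unit variance. For one such decision alone, the minimax regret is $\max_{t}t\Phi(-t)\approx0.170$, and the least favorable prior has two points. The tree lowers this to $\gamma\varphi^{-5/2}\approx0.120$.

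The reason is that dependence between a node and its descendants leaves traces in its many other branches. Once the planner has examined those branches, the terms in (4) are nearly independent, whatever the prior was. Their sum is then nearly Gaussian.

### 5.2 Adding a switch

Call a limit problem a *switch problem of order $k$* if it has the following form after all payoffs are multiplied by a positive constant. There are points $x(y,\lambda)\in K$, indexed by $y\in[0,1]^N$ and $\lambda\in\{0,1\}$, which include all vertices of $K$. Their payoffs are

$$P(y,0)=A_0+\frac1N\sum_uy_uS_u,\qquad P(y,1)=A_1+\frac\beta N\sum_uy_uS_u. \tag{6}$$

Here $\beta\in[0,1/k]$ is a constant, $S_u$ is given by (4), and $A_0,A_1,\theta,c$ are linear functions of $h$. A hat will denote the same function of $X$. Three conditions are required.

1. The errors $\hat\theta_a-\theta_a$ are independent standard normal variables, and they are independent of $\hat c$.
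2. Every $\hat c_u$ and every $\hat P(y,\lambda)$ has standard deviation at most $1/k$.
3. Some $h$ gives $A_0=0$, $\theta=0$, $c=0$ and $A_1=1$.

**Lemma 2** *Along any sequence of switch problems with $k\to\infty$, $R_{\rm plug}/R_*\to\varphi^{5/2}$.*

**Proof.** Work in the units of (6).

*The plug-in rule.* Fix $e\in(0,\gamma)$, and multiply the $h$ of condition 3 by $e$. Then every $x(y,0)$ pays $0$ and every $x(y,1)$ pays $e$.

The quantity $N^{-1}\sum_u\hat S_u^+$ changes by at most $N^{-1}\sum_u|\hat c_u|=o_p(1)$ if $\hat c$ is set to zero. It then becomes an average of $B$ independent terms, one for each child of the root. Each term has mean $\gamma$ and variance at most one. Using condition 2 for the intercepts, it follows that

$$\max_y\hat P(y,0)\to\gamma,\qquad\max_y\hat P(y,1)\to e$$

in probability. The plug-in rule thus chooses $\lambda=0$ and loses $e$ with probability tending to one. Letting $e\uparrow\gamma$ gives $\liminf R_{\rm plug}\ge\gamma$.

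*A better rule.* Use (2) to split $X$ into independent parts with covariances $(1+1/k)\Sigma$ and $(1+k)\Sigma$. From the first part, estimate $c$ and round each coordinate to a multiple of $1/k$. Then compute $\hat y$ from the same part, using a minimax rule for the tree with these rounded offsets, rescaled to the larger variance.

Each term of (5) is 1-Lipschitz in $c_u$. By conditions 1 and 2, the expectation of (5) at $\hat y$ is therefore at most $\sqrt{1+1/k}\,\rho_k+O(1/k)$, uniformly in $h$. Since $0\le\beta\le1$, (5) also bounds

$$\max_{y,\lambda}P(y,\lambda)-\max_\lambda P(\hat y,\lambda).$$

Now use the second part to choose between $x(\hat y,0)$ and $x(\hat y,1)$. The additional loss is at most the absolute error in the estimated difference of their payoffs. By condition 2, its expectation is at most $2\sqrt{1+k}/k$.

Proposition 3 now gives $\limsup R_*\le\gamma\varphi^{-5/2}$. Hence $\liminf R_{\rm plug}/R_*\ge\varphi^{5/2}$, and Section 4 gives the reverse inequality. ∎

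## 6 Room Assignment

Students and rooms will be measured in unnormalized masses. For a node $a$, let $N_a$ be the number of leaves in its subtree, and let $y(a)$ be the sum of $y_u$ over those leaves.

### 6.1 Quantiles with double rooms

The switch in (6) must turn off all $N$ decisions at once. For a quantile, the denominator of $T$ does this. An allocation that places a high density at the quantile makes the quantile insensitive to every other cell.

**Proposition 4** *For every $\tau\in(0,1)$ and $\epsilon>0$, there is a double-room problem with a random pilot, satisfying (Q), in which*

$$R_{\rm plug}\ge(\varphi^{5/2}-\epsilon)R_*\qquad\text{and}\qquad R_*>0.$$

**Proof.** By Lemma 2, it suffices to construct a switch problem for each even $k$.

*Step 1: types.* Let $\eta\in(0,1/4)$ be small. Each type has a mass and an auxiliary number $\alpha$.

| Type | Mass | $\alpha$ |
|---|---|---|
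| each node $a$, including $o$ (level 0) | $2N$ | $1/4$ on odd levels, $0$ on even levels |
| a companion $a^\circ$ for each node $a$ | $2N-N_a$ | $\eta-\alpha_a$ |
| a type $u^*$ for each leaf $u$ | $1$ | $\eta$ |
| $\mathsf C$ and $\mathsf D$ | $2$ each | $\eta/2$ |
| $\mathsf H$ | $M_{\mathsf H}$ | $\eta/2$ |
| $\mathsf L$ | $M_{\mathsf L}$ | $(1-\eta)/2$ |

The shares $\pi$ are proportional to the masses. Fix the sum $M_{\mathsf H}+M_{\mathsf L}$ independently of $\eta$, and divide it between the two types so that

$$2\sum_b\pi_b\alpha_b=\tau, \tag{7}$$

where $b$ runs over all types. If this sum is large enough relative to the other masses, (7) has a solution with $\pi_{\mathsf L}$ close to $\tau$ and $\pi_{\mathsf H}$ close to $1-\tau$ for all small $\eta$. All shares then stay bounded away from zero as $\eta\to0$. Let $W$ be the total mass of rooms, which is half the total mass of students.

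*Step 2: outcomes.* Call the following rooms *admissible*:

- the edges of the tree and the pairs $\{a,a^\circ\}$;
- the pairs $\{u^*,u\}$ and $\{u^*,o\}$;
- $\mathsf{CC}$, $\mathsf{DD}$, $\mathsf{CD}$, $\mathsf{HH}$ and $\mathsf{LL}$.

Set $F_{ab}(1/2)=\alpha_a+\alpha_b$ for an admissible room. Because $k$ is even, this equals $1/4$ on tree edges, $1-\eta$ on $\mathsf{LL}$, and $\eta$ on the rest. For every other room set $F_{ab}(1/2)=4/5$, which exceeds $\alpha_a+\alpha_b$.

Set $f_{\mathsf{CD}}(1/2)=1+kW/2$, and $f_j(1/2)=1$ in all other cells. Positive continuous densities on $[0,1]$ with these values exist.

The marginal constraints and (7) give $\sum p_{ab}(\alpha_a+\alpha_b)=\tau$ for every feasible $p$. Thus $F_p(1/2)\ge\tau$, with equality exactly when $p$ uses only admissible rooms. Step 3 shows that such allocations exist. Consequently $v=1/2$, and these allocations form $\mathcal P_0$.

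*Step 3: the optimal face.* Each companion must share with its own node, which leaves mass $N_a$ of type $a$. Let $y_u$ be the mass of $\{u^*,u\}$, so that $\{u^*,o\}$ has mass $1-y_u$. Solving the constraints from the leaves upward, the edge above a node $a$ has mass

$$N_a-y(a)\ \text{ on even levels},\qquad y(a)\ \text{ on odd levels}. \tag{8}$$

The root constraint reads $\sum_uy_u+\sum_u(1-y_u)=N$ and always holds. The room $\mathsf{CD}$ has some mass $2\lambda$, and $\mathsf{CC}$ and $\mathsf{DD}$ each have mass $1-\lambda$.

So $\mathcal P_0$ is an affine copy of the cube of all $(y,\lambda)\in[0,1]^{N+1}$. On it,

$$\sum_jp_jf_j(1/2)=1+k\lambda. \tag{9}$$

*Step 4: the limit problem.* All nodes have the same mass, so the random pilot samples all tree edges with the same probability. Their entries in $\Sigma$ therefore share a value $\kappa^2$, which does not depend on $\eta$. The other admissible rooms have $\Sigma_{jj}=\eta(1-\eta)/\delta_j=O(\eta)$, with $k$ fixed.

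Let $h_a$ be the coordinate of $h$ for the edge above $a$. Put $\theta_a=h_a/\kappa$ on odd levels and $\theta_a=-h_a/\kappa$ on even levels, and put

$$c_u=\frac{h_{u^*u}-h_{u^*o}}{\kappa\sqrt k}.$$

Multiply payoffs by $W/(\kappa N\sqrt k)$. By (8) and (9), they take the form (6) with $\beta=1/(1+k)$.

Condition 1 holds because $\Sigma$ is diagonal. Condition 3 holds with an $h$ supported on $\mathsf{CD}$. For condition 2, note that level $l$ has $B^l$ edges, each of mass at most $NB^{-l}$. Hence

$$\operatorname{Var}\hat P(y,\lambda)\le\frac1k\sum_{l=1}^kB^{-l}+O(\eta)\le k^{-3}+O(\eta),\qquad\operatorname{Var}\hat c_u=O(\eta).$$

Both are at most $k^{-2}$ once $\eta$ is small enough. ∎

### 6.2 Means with triple rooms

The mean has no density factor, but a third occupant lets the constraints themselves operate the switch.

**Proposition 5** *For every $\epsilon>0$, there is a triple-room problem with a random pilot, satisfying (M), in which $R_{\rm plug}\ge(\varphi^{5/2}-\epsilon)R_*$ and $R_*>0$.*

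**Proof.** Give each node $a$ mass $N_a$. For each leaf $u$, add four types $u^*,u',u'',u'''$ of mass one. Add a filler type $\mathsf F$ of mass $N(1+k/2)$. Order the leaves cyclically, and write $\tilde u$ for the successor of $u$.

The admissible rooms are the tree edges, each completed by $\mathsf F$, together with five rooms for each leaf:

| Room | Mass |
|---|---|
| $\{u^*,u,\mathsf F\}$ | $y_u$ |
| $\{u^*,o,\mathsf F\}$ | $1-\lambda-y_u$ |
| $\{u^*,o,u'\}$ | $\lambda$ |
| $\{u',u'',u'''\}$ | $1-\lambda$ |
| $\{u''',\tilde u'',\mathsf F\}$ | $\lambda$ |

Any allocation using only admissible rooms has the masses shown. Indeed, call the mass of the third room $\lambda_u$. The constraints for $u'$ and $u'''$ give masses $1-\lambda_u$ and $\lambda_u$ to the last two rooms. The constraint for $\tilde u''$ then forces $\lambda_{\tilde u}=\lambda_u$.

The tree rooms have the masses (8), whose total is $kN/2$. The constraints for $o$ and $\mathsf F$ therefore hold automatically. These allocations form the pyramid $0\le y_u\le1-\lambda\le1$.

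Give admissible rooms mean $1/2$ and all others mean $1/4$, so that the pyramid is $\mathcal P_0$. With $\kappa=1/4$, give tree rooms variance $\kappa^2\delta_j$ and all others variance $\eta\kappa^2\delta_j$. Symmetric two-point distributions in $[0,1]$ achieve this for $\eta\in(0,1)$.

Let $x(y,0)$ range over the base of the pyramid, and let every $x(y,1)$ be its apex. Define $\theta$, $c$ and the scaling as in Step 4 above, using the first two rooms of the table for $c_u$. Then (6) holds with $\beta=0$. Conditions 1 and 2 follow by the same calculation for small $\eta$. Condition 3 holds with an $h$ supported on one room $\{u''',\tilde u'',\mathsf F\}$. Lemma 2 completes the proof. ∎

## 7 Conclusion

Under the conditions of Section 3, a planner who uses the plug-in rule with $\varphi^5$ times as many observations matches the local worst-case regret of any competing rule. No smaller multiple suffices for all median-maximizing assignments to double rooms, or for all mean-maximizing assignments to triple rooms. The best constant for the mean with double rooms remains open, as does its dependence on the number of types.

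## 8 Appendix

### 8.1 Proof of Proposition 1

Let $G_n\in\mathcal N_n(r)$. The numbers $\sqrt n\int\psi_j\,dG_{n,j}$ are bounded, so along a subsequence they converge to limits $h_j$. Conversely, every $h$ arises, for large enough $r$, from

$$\frac{dG_{n,j}}{dF_j}=1+\frac{h_j\psi_j}{\sigma_j^2\sqrt n}. \tag{10}$$

Let $X_{n,j}$ be $\sqrt n$ times the sample average of $\psi_j$ in cell $j$. By the central limit theorem, $X_n$ converges in distribution to $N(h,\Sigma)$.

*Step 1: payoffs.* Let $\bar p$ be the point of $\mathcal P_0$ nearest to $p$. I claim that

$$\sqrt n\big(\nu(G_{n,p})-v\big)\le T(\bar p)'h+o(1)\quad\text{uniformly on }\mathcal P, \tag{11}$$

with equality up to $o(1)$ uniformly on $\mathcal P_0$.

By compactness, it suffices to consider convergent sequences $p_n\to p$. If $p\notin\mathcal P_0$, the left side tends to $-\infty$. If $p\in\mathcal P_0$, the claim under (M) follows from linearity. Under (Q), for each fixed $t$,

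$$G_{n,p_n}\Big(v+\frac t{\sqrt n}\Big)=F_{p_n}(v)+\frac{t\sum_jp_jf_j(v)-p'h+o(1)}{\sqrt n}. \tag{12}$$

Here $F_{p_n}(v)\ge\tau$, with equality if $p_n\in\mathcal P_0$. Taking $t$ on either side of $T(p)'h$ proves the claim. In particular, $\sqrt n(\max_p\nu(G_{n,p})-v)\to V(h)$.

*Step 2: the plug-in rule.* Each vertex outside $\mathcal P_0$ falls short of $v$ by a fixed amount. By Hoeffding's inequality, it is selected with exponentially small probability. Under (Q), apply the inequality to the empirical distribution functions at a point between that vertex's quantile and $v$. Empty cells are also exponentially unlikely.

For a vertex $z$ of $\mathcal P_0$, the estimated objective equals

$$v+\frac{T(z)'X_n+o_p(1)}{\sqrt n}.$$

Under (M) this is immediate. Under (Q), (12) holds for the empirical distribution functions with $X_n$ in place of $h$ and an $o_p(1)$ remainder, because their increments over an interval of length $|t|/\sqrt n$ have variance $O(n^{-3/2})$. Inverting gives the display.

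The limiting maximizer is almost surely unique. By Step 1, the scaled regret converges to $R(d_{\rm plug},h)$. This proves the first formula.

*Step 3: a lower bound for $R_*$.* Let $\Pi$ be a finitely supported prior. Let $L_{n,h}$ be the likelihood ratio of the sample under (10) to that under the baseline. By (11), the scaled average regret of any rule is at least

$$\sum_h\Pi(h)V(h)-E_F\,V\Big(\sum_h\Pi(h)L_{n,h}\,h\Big)-o(1).$$

Expanding the logarithm shows that the $L_{n,h}$ converge jointly in distribution to $\exp(h'\Sigma^{-1}X-h'\Sigma^{-1}h/2)$, with $X\sim N(0,\Sigma)$. Their second moments are bounded. The display therefore converges to the Bayes regret of $\Pi$ in the limit problem. Lemma 1 gives $R_*\ge\inf_d\sup_hR(d,h)$.

*Step 4: an upper bound for $R_*$.* Given a rule $d$ for the limit problem, put $d_\epsilon(x)=E\,d(x+\epsilon Z)$, where $Z$ is a standard normal vector. This rule is continuous. The loss is Lipschitz in $h$, uniformly over $K$, so

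$$\sup_hR(d_\epsilon,h)\le\sup_hR(d,h)+O(\epsilon).$$

By Step 1, the scaled regret of the allocation $T^{-1}(d_\epsilon(X_n))$ converges to $R(d_\epsilon,h)$ along each subsequence considered above. Letting $\epsilon\to0$ gives the matching upper bound, with $\limsup$ in place of $\liminf$. ∎

### 8.2 Proof of Proposition 3

By Lemma 1, it suffices to bound the Bayes risk for arbitrary offsets $c$ and an arbitrary finitely supported prior on $\theta$. All bounds below are uniform in both.

Fix $\sigma>1$, and define $\omega$ by $\sigma^{-2}+\omega^{-2}=1$. Use (2) to split each observation into

$$Y'_a\sim N(\theta_a,\sigma^2)\qquad\text{and}\qquad Y''_a\sim N(\theta_a,\omega^2),$$

all independent given $\theta$. Put $\varepsilon_a=\theta_a-Y''_a$. Unconditionally, the $\varepsilon_a$ are independent $N(0,\omega^2)$ variables.

Order the children of every node from left to right. For a leaf $u$, let $\mathcal G_u$ be generated by all the $Y''_a$, together with the $Y'_a$ in the subtrees that branch off to the left of the path to $u$. No $Y'_a$ on the path itself is included. Write

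$$S_u=b_u+\zeta_u,\qquad b_u=c_u+\frac1{\sqrt k}\sum_lY''_{u_l},\qquad\zeta_u=\frac1{\sqrt k}\sum_l\varepsilon_{u_l}.$$

Then $b_u$ is $\mathcal G_u$-measurable. Let $Q_u$ be the conditional law of $\zeta_u$ given $\mathcal G_u$, and let $\hat Q_u$ be its characteristic function. The symbol $\bar E$ denotes expectation together with a uniform average over $u$.

*Step 1: the terms on a path are nearly independent.* Fix $t\in\mathbb R$, and put $e_a=\exp(it\varepsilon_a/\sqrt k)$. Consider a node $a$ at level $l$, with $1\le l<k$. For $j=0,\dots,B$, let $\mathcal H_j$ be generated by all the $Y''$, the $Y'$ in subtrees branching off to the left of the path to $a$, and the $Y'$ in the subtrees of the first $j$ children of $a$. Put

$$\Delta_j=\big\|E(e_a\mid\mathcal H_j)-E(e_a\mid\mathcal H_{j-1})\big\|_2 .$$

Martingale increments are orthogonal and $|e_a|=1$, so $\sum_j\Delta_j^2\le1$. Hence

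$$\frac1B\sum_{j=1}^B\Delta_j\le B^{-1/2}. \tag{13}$$

Suppose $u$ lies in the subtree of the $j$th child of $a$. Then $\mathcal H_{j-1}\subset\mathcal G_u\subset\mathcal H_j$. Define

$$\chi=\exp\Big(\frac{it}{\sqrt k}\sum_{q>l}(Y'_{u_q}-Y''_{u_q})\Big),\qquad\chi_0=\prod_{q>l}e_{u_q}.$$

Write $C(U_1,U_2)=E(U_1U_2\mid\mathcal G_u)-E(U_1\mid\mathcal G_u)E(U_2\mid\mathcal G_u)$. Since $\chi$ is $\mathcal H_j$-measurable and has modulus one,

$$E|C(e_a,\chi)|\le\big\|E(e_a\mid\mathcal H_j)-E(e_a\mid\mathcal G_u)\big\|_2\le\Delta_j .$$

The errors $Y'_{u_q}-\theta_{u_q}$ are independent of $(\theta,\mathcal G_u)$. Integrating them out gives

$$C(e_a,\chi)=\exp\Big(-\frac{\sigma^2t^2(k-l)}{2k}\Big)\,C(e_a,\chi_0).$$

Thus $E|C(e_a,\chi_0)|\le e^{\sigma^2t^2/2}\Delta_j$.

Now separate the factors of $\hat Q_u(t)=E(\prod_le_{u_l}\mid\mathcal G_u)$ one at a time, starting at level 1. For a uniformly chosen leaf, the child index $j$ is uniform at every level. So (13) and $B=k^3$ give

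$$\bar E\,\Big|\hat Q_u(t)-\prod_{l=1}^kE(e_{u_l}\mid\mathcal G_u)\Big|\le k^{-1/2}e^{\sigma^2t^2/2}. \tag{14}$$

*Step 2: their sum is nearly Gaussian.* Replace the $l$th factor in (14) by the characteristic function, at $t/\sqrt k$, of the normal law with the conditional mean and variance of $\varepsilon_{u_l}$. By Taylor's theorem, the error is at most an absolute constant times

$$|t|^3k^{-3/2}E\big(|\varepsilon_{u_l}|^3\mid\mathcal G_u\big).$$

The expected total error is $O(\omega^3|t|^3k^{-1/2})$. The product of the new factors is the characteristic function of a normal law.

For a law $Q$ on $\mathbb R$, define

$$D(Q)=\inf_{\mu\in\mathbb R,\ s\ge0}\int\big|\hat Q(t)-e^{i\mu t-s^2t^2/2}\big|\,e^{-\sigma^2t^2}dt .$$

Integrating the preceding bounds over $t$ yields, for fixed $\sigma$,

$$\bar E\,D(Q_u)=O(k^{-1/2}),\qquad\text{while}\qquad\bar E\int x^2\,dQ_u(x)=\omega^2. \tag{15}$$

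*Step 3: one decision under a nearly Gaussian prior.* Let $\zeta\sim Q$, and let $Z$ be an independent standard normal variable. Define

$$J(Q,b)=\inf_{d:\mathbb R\to[0,1]}E\big[(b+\zeta)^+-d(\zeta+\sigma Z)(b+\zeta)\big].$$

The constant rule $d=1(b>0)$ shows that

$$J(Q,b)\le\int(|x|-|b|)^+\,dQ(x). \tag{16}$$

If $Q=N(\mu,s^2)$, the posterior mean of $\zeta$ is normal with standard deviation $s_1=s^2/\sqrt{s^2+\sigma^2}$. The derivative of $E(x+sZ)^+$ with respect to $s$ is a value of the standard normal density, so it is at most $\gamma$. By (3),

$$J(Q,b)=E(b+\mu+sZ)^+-E(b+\mu+s_1Z)^+\le\gamma(s-s_1)\le\gamma\sigma\varphi^{-5/2}. \tag{17}$$

I claim that for all $A,\epsilon>0$ there is an $\eta>0$ such that

$$\int x^2\,dQ\le A\ \text{ and }\ D(Q)\le\eta\quad\Longrightarrow\quad\sup_bJ(Q,b)\le\gamma\sigma\varphi^{-5/2}+\epsilon. \tag{18}$$

Otherwise there are violating pairs $(Q_i,b_i)$ with $D(Q_i)\to0$. By (16), $J(Q_i,b_i)\le A/|b_i|$, so the $b_i$ are bounded. Pass to a subsequence along which $b_i\to b$ and $Q_i\to Q$ weakly.

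Then $\hat Q$ is a limit of normal characteristic functions in $L^1$ on bounded intervals. The usual tail bound, in terms of the integral of a characteristic function near zero, shows that these normal laws are tight. Hence $Q$ is normal, possibly degenerate.

Apply the Bayes rule for $(Q,b)$ to $(Q_i,b_i)$. After integration over $Z$, its loss is continuous in $(b,\zeta)$ and grows at most linearly. The second moments are bounded, so $\limsup_iJ(Q_i,b_i)\le J(Q,b)$. This contradicts (17) and proves (18).

*Step 4: conclusion.* In addition to $\mathcal G_u$, the planner observes

$$\frac1{\sqrt k}\sum_l(Y'_{u_l}-Y''_{u_l})=\zeta_u+\sigma Z_u,$$

where $Z_u$ is standard normal and independent of $(\zeta_u,\mathcal G_u)$. The loss (5) is additive, and each $y_u$ can be chosen separately. The Bayes risk is therefore at most $\bar E\,J(Q_u,b_u)$.

By (15) and Markov's inequality, the hypothesis of (18) fails for $Q_u$ with probability at most $\omega^2/A+o(1)$. By (16), (15) and the Cauchy–Schwarz inequality, that event contributes at most $\omega\sqrt{\omega^2/A+o(1)}$. Hence

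$$\limsup_{k\to\infty}\rho_k\le\gamma\sigma\varphi^{-5/2}+\epsilon+\frac{\omega^2}{\sqrt A}.$$

Let $A\to\infty$, then $\epsilon\downarrow0$, and finally $\sigma\downarrow1$. ∎
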